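# A deterministic $\ell_\infty/\ell_1$ sparse FFT for nonnegative vectors with nearly linearly many samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We derive a deterministic adaptive algorithm that approximates an arbitrary nonnegative vector $\mathbf x$ of length $N$ from noisy values of its discrete Fourier transform. The error in every entry is at most $\|\mathbf x_{-M}\|_1/M+270\eta$, where $\mathbf x_{-M}$ is $\mathbf x$ without its $M$ largest entries and $\eta>0$ is a given bound on the error of each Fourier value. With $\Lambda=\log_2(N(2+\|\mathbf x\|_1/\eta))$, the algorithm reads $M\Lambda^{\mathcal O(1)}$ Fourier values and needs $M\Lambda^{\mathcal O(\log\log(M+16))}$ arithmetical operations. The number of values is optimal up to the factor $\Lambda^{\mathcal O(1)}$. If either nonnegativity or adaptivity is given up, a deterministic method needs $\Omega(\min\{M^2,N\})$ values for this accuracy. The algorithm samples on sums of $\mathcal O(\log\log (M+16))$ arithmetic progressions, whose steps are found by minimizing measurable upper bounds for the entries.

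**Keywords** Sparse FFT · Nonnegative vectors · Adaptive sampling · Fejér kernel

**Mathematics Subject Classification** 65T50 · 42A38 · 94A20

## 1 Introduction

A sparse FFT is meant to find the large entries of a vector from a small part of its Fourier data. In applications, the large entries sit on a background of many small ones and the data are perturbed. One then wants to be sure that no entry above the level of the background is missed or badly estimated.

Let $\mathbf x=(x_n)_{n=0}^{N-1}$, let $\omega_N:=\mathrm e^{-2\pi\mathrm i/N}$, and put $\widehat x_k:=\sum_n x_n\omega_N^{kn}$. We write $\mathbf x_{-M}$ for the vector that remains when $M$ entries of largest modulus are set to zero. The requirement above is expressed by the $\ell_\infty/\ell_1$ guarantee
$$\|\mathbf x-\mathbf z\|_\infty\le\frac{\|\mathbf x_{-M}\|_1}{M}\tag{1.1}$$
for the computed vector $\mathbf z$. It is stronger than the $\ell_1/\ell_1$ and $\ell_2/\ell_1$ guarantees, which allow entries well above the right-hand side of (1.1) to be lost.

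Randomized algorithms reach entrywise guarantees with nearly linearly many samples, see [9]. For deterministic algorithms, the best result on (1.1) is due to Li and Nakos [13]. For $N=2^J$ and polynomially bounded signal-to-noise ratio, they use $\mathcal O(M^2\log^2N)$ samples and $\mathcal O(M^2\log^3N)$ operations, after a precomputation that is polynomial in $N$. The quadratic order cannot be improved for general vectors, even with arbitrary linear measurements [8]. The earlier methods in [10, 14] are quadratic as well. The subquadratic algorithm in [5] concerns the Walsh–Hadamard transform and the $\ell_1/\ell_1$ guarantee.

Plonka, Wannenwetsch, Cuyt and Lee [17], extending [16], proposed a different approach. They exclude cancellation in the periodizations of $\mathbf x$, as is the case for nonnegative vectors, and choose the Fourier values adaptively along an arithmetic progression with step $\sigma$. This recovers $M$-sparse vectors with $\mathcal O(M^2\log N)$ operations. They point out that noisy data remain a problem for larger $M$. The rectangular systems of [15] improve the numerical behavior considerably, but do not give an error bound such as (1.1). The algorithm for nonnegative spectra in [12] is randomized.

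We show that nonnegativity and adaptivity, used together, remove the quadratic barrier for (1.1). For every nonnegative vector, sparse or not, we obtain (1.1) up to an additive constant multiple of the noise level. The number of Fourier values is $M$ times a polylogarithmic factor in $N$ and the signal-to-noise ratio. The corresponding factor in the runtime is quasi-polylogarithmic. Neither of the two properties suffices alone.

The main difficulty is that $\sigma$ has to separate the large entries from the *unknown* background, so it cannot be computed from a known index set as in [17]. But a nonnegative kernel always overestimates an entry of a nonnegative vector, and of two kernels the one with the smaller measured value is the better one. We use this to build a product of Fejér kernels one factor at a time. The search for a factor of length $b$ enlarges the sampling set by a power of $b$, while keeping the factor enlarges it only by $2b$. We therefore start with long factors and let their logarithmic lengths decrease geometrically. Then only $\mathcal O(\log\log M)$ factors occur, and each of them loses only a constant.

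Several ingredients are known. One-sided estimates and dyadic search are used in the count-min sketch [6], and periodization is used for nonnegative convolution in [3]. Estimating a given set of entries by isolating them on average is the approach of [11]. Dilation by inverses of small primes comes from [1], and the greedy choice of one prime after another from [4]. Closest in spirit is the work of Fischer, Jin and Xu [7], who approximate the convolution of two explicitly given sets entrywise and deterministically, with an overhead $N^{o(1)}$. Hashing modulo a product of primes loses a factor of about $\log N$ per prime. Our polylogarithmic bound rests on the step with constant loss in Lemma 4.2 and on the geometric choice of the lengths.

The paper is organized as follows. Section 2 states the main theorem and reduces it to the estimation of a given set of entries. Section 3 obtains these estimates from a suitable kernel, and Section 4 computes the parameters of the kernel. Section 5 contains the complexity analysis and the lower bounds.

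## 2 Multi-scale reconstruction from lower bounds

We assume that for any index $k$ we can request a value $\widetilde x_k$ with
$$|\widetilde x_k-\widehat x_k|\le\eta,\tag{2.1}$$
where $\eta>0$ is known. The errors are otherwise arbitrary and may change between requests. For exact data, $\eta$ is a freely chosen accuracy. We count arithmetical operations, comparisons, roundings and evaluations of elementary functions at unit cost. Inequalities between vectors are meant entrywise, and
$$\mathrm e(t):=\mathrm e^{2\pi\mathrm it},\qquad \Lambda:=\log_2\big(N(2+\|\mathbf x\|_1/\eta)\big).$$
The computable number $X:=|\widetilde x_0|+\eta$ satisfies $\|\mathbf x\|_1\le X\le\|\mathbf x\|_1+2\eta$ for $\mathbf x\ge\mathbf 0$.

**Theorem 2.1** *There are an absolute constant $C$ and a deterministic adaptive algorithm with the following property. Let $N\ge2$, $1\le M\le N$ and $\eta>0$ be given, and let $\mathbf x\in\mathbb R^N$ be nonnegative and accessible through (2.1). Then the algorithm returns a vector $\mathbf z$ with at most $3M$ nonzero entries such that $\mathbf 0\le\mathbf z\le\mathbf x$ and*
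$$\|\mathbf x-\mathbf z\|_\infty\le\frac{\|\mathbf x_{-M}\|_1}{M}+270\,\eta .$$
*It reads at most $\mathcal O(M\Lambda^{C})$ Fourier values and needs at most $\mathcal O(M\Lambda^{C\log\log(M+16)})$ operations.*

We first treat $N=2^J$ with $J\ge4$. As in [17], we use the periodizations
$$\mathbf x^{(j)}:=\Big(\sum_{\ell}x_{s+2^j\ell}\Big)_{s=0}^{2^j-1},\qquad \widehat x^{(j)}_k=\widehat x_{2^{J-j}k}.$$
The following estimation result is proved in Sections 3–5.

**Proposition 2.2** *Let $\mathbf 0\le\mathbf z\le\mathbf x$ with $\mathbf z$ known, let $1\le j\le J$, and put $\mathbf v:=(\mathbf x-\mathbf z)^{(j)}$. Let $1\le B\le 8N$, and let $S\subset\mathbb Z_{2^j}$ have at most $2B$ elements. Then we can deterministically compute numbers $a_s\ge0$ with*
$$v_s-\frac{\|\mathbf v\|_1}{B}-80\eta\le a_s\le v_s\qquad\text{for all }s\in S.$$
*This takes $\mathcal O(BJ^6\log^{13}(2B))$ Fourier values and $(B+\#\operatorname{supp}\mathbf z)\,\Lambda^{\mathcal O(\log\log(B+16))}$ operations.*

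Since the estimates are lower bounds, we can subtract them and still have a nonnegative vector.

**Algorithm 2.3** *(Reconstruction of a nonnegative vector)*

*Input:* $N=2^J$, $M$, $\eta$, access to the values (2.1).

Set $B:=8M$ and $\mathbf z:=\mathbf 0$. Repeat the following round $R:=\lceil\log_2(2+X/\eta)\rceil$ times.

1. Set $I^{(0)}:=\{0\}$.
2. For $j=1,\dots,J$, apply Proposition 2.2 to $S:=I^{(j-1)}\cup(I^{(j-1)}+2^{j-1})$. Let $I^{(j)}$ consist of $B$ indices with the largest values $a_s$, or of all of $S$ if $\#S\le B$.
3. For $s\in I^{(J)}$, add the value $a_s$ from level $J$ to $z_s$.

*Output:* $\mathbf z$.

**Theorem 2.4** *For $N=2^J$, $J\ge4$, $1\le M\le N$ and $\mathbf x\ge\mathbf 0$, the output of Algorithm 2.3 has at most $8MR$ nonzero entries and satisfies*
$$\mathbf 0\le\mathbf z\le\mathbf x,\qquad\|\mathbf x-\mathbf z\|_\infty\le\frac{\|\mathbf x_{-M}\|_1}{3M}+108\,\eta .$$
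*The algorithm reads $\mathcal O(MRJ^7\log^{13}(2M))$ Fourier values and needs $M\Lambda^{\mathcal O(\log\log(M+16))}$ operations.*

*Proof* Consider one round. Let $\mathbf u=\mathbf x-\mathbf z\ge\mathbf 0$ be the residual at its beginning and $\mathbf u'$ the residual at its end. Then $\mathbf 0\le\mathbf u'\le\mathbf u$, and $\|\mathbf u^{(j)}\|_1=\|\mathbf u\|_1$ for all $j$.

Suppose that $s$ is discarded at level $j$. Then $B$ other indices have lower bounds of size at least $a_s$, so $a_s\le\|\mathbf u\|_1/B$. Hence
$$u^{(j)}_s\le 2\|\mathbf u\|_1/B+80\eta .$$
By nonnegativity, the same bound holds for every $u_n$ with $n\equiv s \bmod 2^j$. Every $n\notin I^{(J)}$ is covered in this way at some level. For $n\in I^{(J)}$, Proposition 2.2 bounds $u'_n$ directly. Therefore
$$\|\mathbf u'\|_\infty\le\frac{\|\mathbf u\|_1}{4M}+80\eta.\tag{2.2}$$
From $\mathbf 0\le\mathbf u\le\mathbf x$ we get $\|\mathbf u\|_1\le\|\mathbf x_{-M}\|_1+M\|\mathbf u\|_\infty$, and thus
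$$\|\mathbf u'\|_\infty\le\frac14\|\mathbf u\|_\infty+\frac{\|\mathbf x_{-M}\|_1}{4M}+80\eta .$$
After $R$ rounds the error is at most $4^{-R}X+\|\mathbf x_{-M}\|_1/(3M)+320\eta/3$, and $4^{-R}X\le\eta$. Proposition 2.2 is applied $RJ$ times, with $\#\operatorname{supp}\mathbf z\le BR$ and $R=\mathcal O(\Lambda)$. This gives the complexity. □

To pass to arbitrary lengths, we use Gaussian windows as in [14].

*Proof of Theorem 2.1* Let $N'$ be the least power of two with $N'\ge\max\{N,16\}$. For a parameter $A\ge2$, put $\tau:=N/A$ and $\varphi(n):=\exp(-\pi n^2/\tau^2)$. For $c\in\mathbb Z$, define $\mathbf x^{[c]}\in\mathbb R^{N'}$ by placing $\varphi(n-c)\,x_{n\bmod N}$ at position $n\bmod N'$ for $-N/2\le n-c<N/2$, and zeros elsewhere. Then
$$\mathbf x^{[c]}\ge\mathbf 0,\qquad\|\mathbf x^{[c]}\|_1\le\|\mathbf x\|_1,\qquad\|\mathbf x^{[c]}_{-M}\|_1\le\|\mathbf x_{-M}\|_1 .$$

For $\theta=k/N'$, Fourier inversion and Poisson summation give
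$$\sum_{n\in\mathbb Z}\varphi(n-c)\,x_{n\bmod N}\,\mathrm e(-n\theta)=\frac1A\sum_{\ell\in\mathbb Z}\mathrm e^{-\pi(\ell-N\theta)^2/A^2}\,\mathrm e\big(c(\ell/N-\theta)\big)\,\widehat x_{\ell\bmod N}.$$
The left-hand side differs from $\widehat x^{[c]}_k$ by $\mathcal O(\mathrm e^{-\pi A^2/4}X)$. On the right, the terms with $|\ell-N\theta|>A^2$ contribute $\mathcal O(\mathrm e^{-\pi A^2}X)$, and the moduli of all weights sum to at most $1+1/A\le3/2$. We take $A^2$ to be a sufficiently large constant multiple of $\log(2+X/\eta)$. Then each $\widehat x^{[c]}_k$ is obtained with error at most $2\eta$ from $\mathcal O(\Lambda)$ values (2.1).

Put $D:=\max\{1,\lfloor\tau/4\rfloor\}$. We apply Theorem 2.4, with noise level $2\eta$, to $\mathbf x^{[c]}$ for the $\mathcal O(A)$ centers $c=0,D,2D,\ldots<N$. For $0\le n<N$ and $c=D\lfloor n/D\rfloor$ we have $\varphi(n-c)\ge\mathrm e^{-\pi/16}>4/5$. Let $z_n$ be the computed estimate for $x^{[c]}_n$ divided by $\varphi(n-c)$. Then $\mathbf 0\le\mathbf z\le\mathbf x$ and
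$$\|\mathbf x-\mathbf z\|_\infty\le\frac{5\|\mathbf x_{-M}\|_1}{12M}+270\eta .$$
Finally, we keep only the $3M$ largest entries of $\mathbf z$. A deleted entry does not exceed the $(3M+1)$-th largest entry of $\mathbf x$, which is at most $\|\mathbf x_{-M}\|_1/(2M)$. Since $5/12+1/2<1$, the theorem follows. □

**Remark 2.5** 1. The right-hand side of (2.2) can be computed up to the noise, since $\|\mathbf u\|_1=\widehat x_0-\|\mathbf z\|_1$. Algorithm 2.3 thus certifies its own error. If no suitable $M$ is known, we can double $M$ until this bound reaches a prescribed accuracy above $108\eta$.

2. Suppose that the entries of $\mathbf x\in\mathbb C^N$ lie in a known sector with opening less than $\pi$, for example in one quadrant as in [17]. Then $\mathbf x=\alpha\mathbf x'+\beta\mathbf x''$ with $\mathbf x',\mathbf x''\ge\mathbf 0$, where $\alpha,\beta$ are the directions of the two boundary rays. The Fourier values of $\mathbf x'$ and $\mathbf x''$ are fixed linear combinations of $\widehat x_k$ and $\overline{\widehat x_{-k}}$. Applying Theorem 2.1 twice gives the same error bound and complexity, up to constants depending on the sector.

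## 3 Adaptive kernels for stable estimation

We fix $Q:=2^j$, the vector $\mathbf v\ge\mathbf 0$ and the number $B$ of Proposition 2.2. Indices are taken modulo $Q$.

A *kernel* is a nonnegative function on $\mathbb Z_Q$ of the form
$$P(d)=\sum_k c_k\,\omega_Q^{kd},\qquad c_k\ge0,\quad\sum_kc_k=1.$$
Thus $0\le P\le P(0)=1$. Products and convex combinations of kernels are kernels. We put
$$(P\mathbf v)_s:=\sum_dP(d)\,v_{s+d}=\sum_kc_k\,\omega_Q^{-ks}\,\widehat v_k.\tag{3.1}$$
This number equals $v_s+\lambda_s(P)$, with the nonnegative *leakage*
$$\lambda_s(P):=\sum_{d\ne0}P(d)\,v_{s+d}.$$
For a nonempty set $S$, let $\lambda(P)$ be the mean of $\lambda_s(P)$ over $s\in S$. We call the mean of $(P\mathbf v)_s$ over $S$ the *value* of $P$.

The coefficients $c_k$ form a probability vector, so (3.1) does not amplify noise. We show in Section 5 that all numbers (3.1) and all values that we need can be computed with an error of at most
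$$\nu:=2\eta .$$
We take this for granted in the present and the next section.

The frequencies $k$ will lie in *boxes*
$$\{m_1\sigma_1+\dots+m_\rho\sigma_\rho \bmod Q:\ |m_i|\le L_i\}.$$
Such a box has rank $\rho$ and volume $\prod_i(2L_i+1)$, with repetitions counted.

Our kernels are built from the Fejér kernel
$$F_b(t):=\Big|\frac1b\sum_{m=0}^{b-1}\mathrm e(mt)\Big|^2=\sum_{|m|<b}w_b(m)\,\mathrm e(mt),\qquad w_b(m):=\frac{b-|m|}{b^2}.$$
Summing and splitting the geometric series, we find
$$F_b(t)\le\frac1{(2b|t|)^2}\quad(0<|t|\le\tfrac12),\qquad F_{pb}(t)=F_p(t)\,F_b(pt).\tag{3.2}$$

Let $\mathcal P$ be the set of the first $J^2$ odd primes. These do not exceed $J^4$. For $p\in\mathcal P$, let $\bar p$ denote the inverse of $p$ modulo $Q$. The next lemma is a form of the observation used in [1].

**Lemma 3.1** *For $u\not\equiv0\bmod Q$ and each integer $L\ge1$,*
$$\frac1{J^2}\sum_{p\in\mathcal P}F_{pL}\Big(\frac{\bar pu}{Q}\Big)\le\frac1J\,F_L\Big(\frac uQ\Big)+\frac1{L^2}.$$

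*Proof* Represent $u$ and $u'\equiv\bar pu$ in $(-Q/2,Q/2]$. If $|u'|\ge Q/(2p)$, then $F_{pL}(u'/Q)\le L^{-2}$ by (3.2). Otherwise $|pu'|<Q/2$, so the congruence $pu'\equiv u$ is an equality and $p$ divides $u$. This happens for at most $J$ primes. For each of them, (3.2) gives $F_{pL}(u'/Q)\le F_L(u/Q)$. □

In particular, taking $L=2$ and using $J\ge4$, the kernel
$$G(d):=\frac1{J^2}\sum_{p\in\mathcal P}F_{2p}(\bar pd/Q)$$
satisfies $G(d)\le1/2$ for all $d\ne0$.

The central step is the following result, which we prove in Section 4.

**Theorem 3.2** *For each nonempty $S\subset\mathbb Z_Q$ we can deterministically find a kernel*
$$P(d)=\prod_{i=1}^rF_{b_i}(\sigma_id/Q)\qquad\text{with}\qquad\lambda(P)\le\frac{\|\mathbf v\|_1}{4B}+8\nu .$$
*Here $r=\mathcal O(\log\log(B+16))$ and $\prod_i2b_i=\mathcal O(B\log^{11}(2B))$. The search only compares computed values of kernels. Their frequencies lie in $\mathcal O(J^2\log 2B)$ boxes of rank at most $r$ and volume $\mathcal O(J^4B\log^{11}(2B))$.*

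Theorem 3.2 controls the leakage only on average. The kernel $G$ lets us recognize the indices for which it is small.

**Lemma 3.3** *With at most $1+\log_2\#S$ applications of Theorem 3.2, each followed by an evaluation of $P\mathbf v$ and $(PG)\mathbf v$ on $S$, we obtain numbers $a_s\ge0$ with*
$$v_s-\|\mathbf v\|_1/B-40\nu\le a_s\le v_s\qquad\text{for all }s\in S.$$

*Proof* Let $U_s$ and $U'_s$ be the real parts of the computed approximations to $(P\mathbf v)_s$ and $((PG)\mathbf v)_s$. Put
$$a_s^+:=U_s+\nu,\qquad a_s^-:=2U_s'-U_s-3\nu .$$
Since $0\le\lambda_s(PG)\le\lambda_s(P)/2$, we have
$$a_s^-\le v_s+2\lambda_s(PG)-\lambda_s(P)\le v_s\le a_s^+,\qquad a_s^+-a_s^-\le2\lambda_s(P)+8\nu .$$
By Markov's inequality, $\lambda_s(P)\le2\lambda(P)$ holds for at least half of the indices. Hence the $\lceil\#S/2\rceil$ shortest intervals $[a_s^-,a_s^+]$ have length at most
$$4\lambda(P)+8\nu\le\|\mathbf v\|_1/B+40\nu .$$
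For these indices we set $a_s:=\max\{a_s^-,0\}$. We remove them from $S$ and repeat the procedure with a new kernel. □

## 4 Efficient parameter computation

Put $y_d:=(\#S)^{-1}\sum_{s\in S}v_{s+d}\ge0$. The value of a kernel $P$ is
$$\sum_dP(d)\,y_d=y_0+\lambda(P).$$
We do not know $y_0$, but it is the same for all kernels. Suppose that we choose from a finite family a kernel with the smallest computed value. Then its true value exceeds the minimum by at most $2\nu$. In particular, it exceeds any weighted mean of the true values by at most $2\nu$.

We first add one factor to a given kernel $P$. Let $b\ge8$ be a power of two. For odd $\theta$ and an integer $L\ge1$, define the kernel
$$H_{\theta,L}(d):=\sum_{|m|<b}w_b(m)\,F_L(2m\theta d/Q).$$

**Algorithm 4.1** *(Computation of one parameter $\sigma$)*

*Input:* a kernel $P$, a power of two $b\ge8$.

1. Set $\theta:=1$, $L:=b$ and $h:=\lceil\log_Jb\rceil$.
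2. Repeat $h$ times: choose $p\in\mathcal P$ such that $P\,H_{\theta\bar p,\,pL}$ has the smallest computed value, and replace $(\theta,L)$ by $(\theta\bar p,\,pL)$.
3. Among the numbers $\sigma=(1+2t)\theta$, $|t|<L$, choose one for which the kernel $P(d)F_b(\sigma d/Q)$ has the smallest computed value.

*Output:* $\sigma$.

Step 2 finds a progression with small leakage whose length is a power of $b$. Step 3 selects from it a subprogression of length about $b$.

**Lemma 4.2** *The kernel $P'(d):=P(d)F_b(\sigma d/Q)$ found by Algorithm 4.1 satisfies*
$$\lambda(P')\le\frac3b\,\lambda(P)+5\nu .$$
*All frequencies used have the form $k+m\theta'$, where $k$ is a frequency of $P$, $|m|\le2J^4b^6$, and $\theta'$ takes at most $hJ^2$ values.*

*Proof* 1. Define
$$E(\theta,L):=\sum_dy_dP(d)\sum_{m:\ 2md\not\equiv0}w_b(m)\,F_L(2m\theta d/Q).$$
The index $d=0$ does not contribute, so $E(\theta,L)\le\lambda(P)$. The value of $PH_{\theta,L}$ differs from $E(\theta,L)$ by the terms with $2md\equiv0$, and these do not depend on $\theta$ or $L$. Thus step 2 minimizes $E$ up to $2\nu$.

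Since $\theta$ is odd, we can apply Lemma 3.1 with $u=2m\theta d$ to every term of $E$. Using $L\ge b$, we see that the chosen prime satisfies
$$E(\theta\bar p,pL)\le\frac1J\,E(\theta,L)+\frac{\lambda(P)}{b^2}+2\nu .$$
As $J\ge4$ and $J^h\ge b$, at the end of step 2 we have
$$E(\theta,L)\le\Big(\frac1b+\frac4{3b^2}\Big)\lambda(P)+\frac83\nu\le\frac2b\,\lambda(P)+3\nu.\tag{4.1}$$

2. We claim that for $d\not\equiv0$,
$$\sum_{m:\ 2md\equiv0}w_b(m)\,\mathrm e(m\theta d/Q)\le\frac1b.\tag{4.2}$$
The mean of $\mathrm e(m\sigma\theta d/Q)$ over odd $\sigma \bmod Q$ is $\mathrm e(m\theta d/Q)$ if $2md\equiv0$, and zero otherwise. So the left-hand side of (4.2) is the mean of $F_b(\sigma\theta d/Q)$ over odd $\sigma$.

Let $Q'\ge2$ be the order of $d$ in $\mathbb Z_Q$. If $Q'\le b$, then $Q'$ divides $b$, and all points $\sigma\theta d/Q$ are zeros of $F_b$. If $Q'\ge2b$, then $m=0$ is the only index with $|m|<b$ and $2md\equiv0$, and the sum is $w_b(0)=1/b$. This proves (4.2).

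3. We average over the candidates of step 3 with the weights $w_L(t)$. For $d\not\equiv0$, (4.2) gives
$$\begin{aligned}\sum_{|t|<L}w_L(t)\,F_b\Big(\frac{(1+2t)\theta d}{Q}\Big)&=\sum_{|m|<b}w_b(m)\,\mathrm e\Big(\frac{m\theta d}Q\Big)F_L\Big(\frac{2m\theta d}Q\Big)\\&\le\frac1b+\sum_{m:\ 2md\not\equiv0}w_b(m)\,F_L\Big(\frac{2m\theta d}Q\Big).\end{aligned}$$
We multiply by $y_dP(d)$ and sum over $d\ne0$. It follows that the weighted mean of the leakages of the candidates is at most $\lambda(P)/b+E(\theta,L)$. The choice in step 3 adds at most $2\nu$, and (4.1) yields the asserted bound.

4. Since $J^h<Jb$, all lengths that occur satisfy $L\le bJ^{4h}\le J^4b^5$. The frequencies of $H_{\theta,L}$ are $2mt\theta$, and those of the new factors in step 3 are $m(1+2t)\theta$, with $|m|<b$ and $|t|<L$. In both cases the multiplier of $\theta$ has modulus at most $2bL\le2J^4b^6$. Step 2 tests at most $hJ^2$ values of $\theta$, and step 3 uses one of them. □

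We now choose the lengths $b_i$ so that all searches have about the same cost.

*Proof of Theorem 3.2* Let $g$ be the least positive integer with $2^g\ge12g^7B$. Then $g=\mathcal O(\log2B)$ and $2^g=\mathcal O(B\log^7(2B))$. Put $g_0:=g$. As long as $g_{i-1}>0$, define
$$\beta_i:=\max\{3,\lceil g_{i-1}/6\rceil\},\qquad b_i:=2^{\beta_i},\qquad g_i:=g_{i-1}-\beta_i .$$
Let $r$ be the first index with $g_r\le0$. Since $g_i\le\frac56g_{i-1}$ and $g_{r-1}\ge1$, we have $(6/5)^{r-1}\le g$. Hence $r=\mathcal O(\log\log(B+16))$ and
$$2^r\le2g^4,\qquad3^r\le3g^7 .$$
Moreover, $g_r\ge-2$, so $2^g\le\prod_ib_i\le2^{g+2}$. In particular, $\prod_i 2b_i\le 8g^42^g$.

We start with the constant kernel $P=1$, for which $\lambda(P)\le\|\mathbf v\|_1$, and apply Algorithm 4.1 with $b=b_1,\dots,b_r$ in turn. By Lemma 4.2 and $3/b_i\le3/8$, the final kernel satisfies
$$\lambda(P)\le\frac{3^r}{2^g}\|\mathbf v\|_1+\frac{5\nu}{1-3/8}\le\frac{\|\mathbf v\|_1}{4B}+8\nu .$$

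In the $i$-th application, the frequencies lie in at most $\beta_iJ^2$ boxes of rank $i$. Since $6\beta_i\le g_{i-1}+18$, each box has volume at most
$$(4J^4b_i^6+1)\prod_{\ell<i}2b_\ell\le5J^4\,2^{g_{i-1}+18}\cdot2^{i-1}\,2^{g-g_{i-1}}=\mathcal O(J^4g^42^g).$$
The total number of boxes is at most $J^2\sum_i\beta_i\le J^2(g+2)$. □

## 5 Complexity and lower bounds

It remains to evaluate exponential sums on boxes. We use the nonequispaced FFT based on Taylor expansion, see [2], and include the short argument to show the dependence on the rank.

**Lemma 5.1** *Let $\xi_1,\dots,\xi_n\in\mathbb R^\rho$ and $0<\gamma\le1/2$. Let $m$ range over the $V$ integer vectors with $|m_i|\le L_i$, where all $L_i\ge1$. There is a matrix whose entries differ from $\mathrm e(\langle m,\xi_t\rangle)$ by at most $\gamma$ such that it and its transpose can be applied to a vector with*
$$(n+V)\log(2V)\,\big(\mathcal O(\log(\rho/\gamma))\big)^{\rho+2}$$
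*operations.*

*Proof* Let $K_i$ be the power of two in $[4L_i,8L_i)$. Write $\xi_{t,i}=\kappa_{t,i}/K_i+\delta_{t,i}$ with $\kappa_{t,i}\in\mathbb Z$ and $|\delta_{t,i}|\le1/(2K_i)$. Then $2\pi|m_i\delta_{t,i}|<1$. We replace each factor $\mathrm e(m_i\delta_{t,i})$ by the first $q$ terms of its Taylor series. The error in a matrix entry is at most $(1+2/q!)^\rho-1$, which is at most $\gamma$ for some $q=\mathcal O(\log(\rho/\gamma))$.

The resulting matrix is a sum of $q^\rho$ terms. Each term is applied by a diagonal scaling, an accumulation on the grid $\prod_i\mathbb Z_{K_i}$, an FFT on this grid, and another diagonal scaling. The grid has at most $4^\rho V$ points. For the transpose we reverse these steps. □

*Proof of Proposition 2.2* We use Lemma 3.3. For a frequency $k$ we have
$$\widehat v_k=\widehat x_{2^{J-j}k}-\sum_nz_n\,\omega_Q^{kn}.$$
On each box we request the values (2.1) and evaluate the sum by Lemma 5.1 with $\gamma:=\eta/(3X+\eta)$. Since $\|\mathbf z\|_1\le X$, this gives $\widehat v_k$ with error at most $\eta+\gamma X$. The computed numbers have modulus at most $2X+\eta$.

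A further application of Lemma 5.1 gives the numbers (3.1) for all $s\in S$. Similarly, it gives the means $(\#S)^{-1}\sum_s\omega_Q^{-ks}$ on the whole box, which we need for the values of kernels. In both cases the additional error is at most $\gamma(2X+\eta)$. The total error is at most $\eta+\gamma(3X+\eta)=\nu$, as assumed in Section 3. Lemma 3.3 now gives the required numbers $a_s$.

To compare the candidates in Algorithm 4.1, we first sum over the frequencies of $P$, separately for each multiple of $\theta$. After this, the value of $PH_{\theta,L}$, or the values of all candidates of step 3, take $\mathcal O(bL)$ operations. The work is therefore linear in the volume of the box.

The evaluation of $P\mathbf v$ and $(PG)\mathbf v$ needs $\mathcal O(J^2)$ further boxes of rank at most $r+1$ and volume $\mathcal O(J^4B\log^{11}(2B))$. Theorem 3.2 is applied $\mathcal O(\log2B)$ times. Altogether we use $\mathcal O(J^2\log^2(2B))$ boxes, and hence $\mathcal O(BJ^6\log^{13}(2B))$ Fourier values. As $\log(1/\gamma)=\mathcal O(\Lambda)$ and $r=\mathcal O(\log\log(B+16))$, Lemma 5.1 yields the bound on the number of operations. □

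This completes the proof of Theorem 2.1. In particular, for nonnegative $\mathbf x$ with $\|\mathbf x\|_1\le1$ and exact data, we can compute all entries with error at most $1/M$ from $M(\log N)^{\mathcal O(1)}$ Fourier values. We compare this with the following lower bounds. The first two are versions of the known quadratic bound [8, 13], and we give a direct proof for Fourier data.

**Theorem 5.2** *Let $3\le M\le N$. Suppose that a deterministic algorithm reads at most $m$ exact Fourier values and computes $\mathbf z$ with $\|\mathbf x-\mathbf z\|_\infty\le1/M$.*

*(i) If it is nonadaptive and works for all $\mathbf x\ge\mathbf 0$ with $\|\mathbf x\|_1\le1$, then $m\ge\min\{M^2/128,\,N/8\}$.*

*(ii) If it is adaptive and works for all real $\mathbf x$ with $\|\mathbf x\|_1\le1$, then the same bound holds.*

*(iii) If it is adaptive and works for all $\mathbf x\ge\mathbf 0$ with $\|\mathbf x\|_1\le1$, then $m\ge(M-3)/4$.*

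*Proof* For (i) and (ii), let $\Omega$ be the set of frequencies read for $\mathbf x=\mathbf 0$. It is nonempty because $M\ge3$. We may assume $m\le N/8$, so that $m':=\#(\Omega\cup-\Omega)\le N/4$. Let $W$ be the space of real trigonometric polynomials on $\mathbb Z_N$ with frequencies in $\Omega\cup-\Omega$. Let $\varepsilon$ be the $\ell_\infty$ distance from the unit vector $\mathbf e_0$ to $W$, attained at $f\in W$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$1-\varepsilon\le|f(0)|\le\sqrt{m'}\,N^{-1/2}\|f\|_2\le\sqrt{m'}\,(N^{-1/2}+\varepsilon)\le\tfrac12+\varepsilon\sqrt{m'}.$$
Hence $\varepsilon\ge1/(4\sqrt{2m})$.

By duality, there is a real vector $\mathbf u\perp W$ with $\|\mathbf u\|_1=1$ and $u_0=\varepsilon$. In case (i), the algorithm receives the same data for the positive part and the negative part of $\mathbf u$. In case (ii), it receives the same data for $\mathbf u$ and $\mathbf 0$. In both cases $\varepsilon\le2/M$, which gives $m\ge M^2/128$.

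For (iii), put $n:=\lfloor M/2\rfloor$, and let $\mathbf x$ equal $1/n$ on $n$ indices and zero elsewhere. If $2m+1<n$, there is a real vector $\mathbf u$ supported on these indices with $\|\mathbf u\|_\infty=1/n$, whose Fourier transform vanishes at $0$ and at all frequencies read for $\mathbf x$. The admissible vectors $\mathbf x\pm\mathbf u$ then produce the same output, although their distance is $2/n>2/M$. Thus $m\ge(n-1)/2\ge(M-3)/4$. □

**Remark 5.3** Algorithm 2.3 requests its data in $\Lambda^{\mathcal O(1)}$ whole boxes. Let $N=2^J$, and let $\mathbf x=\mathbf a*\mathbf b$ be the cyclic convolution of two given nonnegative vectors with at most $n$ nonzero entries each. Then Lemma 5.1 can supply the data. For $1/N\le\varepsilon\le1$, we thus obtain deterministically a sparse vector that approximates every entry of $\mathbf a*\mathbf b$ within $\varepsilon\|\mathbf a\|_1\|\mathbf b\|_1$, using $(n+1/\varepsilon)(\log N)^{\mathcal O(\log\log N)}$ operations. This is the type of problem treated in [7].

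We close with the limitations of these results. The logarithmic exponents have not been optimized, and we make no claim about practical runtimes. The number of operations exceeds $M\Lambda^{\mathcal O(1)}$ only through the dependence on the rank in Lemma 5.1, and we do not know whether this can be avoided. Finally, nonnegativity and the sector condition of Remark 2.5 are more restrictive than the non-cancellation condition (2.2) of [17]. In return, no sparsity is assumed, and Theorem 5.2(ii) shows that some restriction on $\mathbf x$ is necessary.
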